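# MULTIDIMENSIONAL LOG-CONCAVE DENSITY ESTIMATES: LOCAL MINIMAX RISK AND OPTIMAL RANDOM NORMALIZING FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a log-concave density on $\mathbb R^d$ in Hellinger loss, for fixed $d$, and ask which accuracy can be certified from the data. We attach a geometric rate to every log-concave density and show that it is the order of the minimax risk in a neighbourhood of that radius. One estimator attains all these local rates within a factor $\sqrt{\log n}$, and so does an observable normalizing factor that is valid over the whole class. We then consider the hypothesis that, after an unknown linear change of variables, the coordinates form independent groups of size at most $k$. For $d\ge2$ and a fixed confidence level of at least $3/4$, the best random rate in the sense of Lepski has exact order $n^{-4/(d+8)}$ if $d>4k-4$. Otherwise it is $n^{-1/(k+1)+o(1)}$. The procedures use no smoothness, support or scale parameter.

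**AMS Subject Classification:** 62G07; 62G15; 62G20; 52A20.

**Keywords:** log-concave density, random normalizing factor, local minimax risk, adaptive confidence sets, independent components, Macbeath regions.

## 1 Introduction

In several dimensions, minimax rates of density estimation are slow. An adaptive estimator is often much more accurate, but its accuracy depends on the unknown density and cannot be reported. Lepski [14] proposed to normalize the risk by a factor computed from the observations, called a random normalizing factor (RNF); see also Hoffmann and Lepski [8]. Yodé [19] applied this idea to the hypothesis of independence. For a Hölder ball of smoothness $\beta>d/4$, with $d>2$ and polynomially small levels $\alpha_n$, he obtained the optimal random rate $(\sqrt{\log(2/\alpha_n)}/n)^{2\beta/(4\beta+d)}$ in $L_2$.

This guarantee has two limitations. The parameters of the Hölder ball must be known, and the improvement is tied to a hypothesis named in advance. We show that both limitations can be removed when smoothness is replaced by log-concavity. The locally optimal accuracy is then observable at every density, up to a logarithm. Under independence one can certify still more, and we determine how much.

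### 1.1 Statistical setting

Let $X_1,\dots,X_n$ be i.i.d. with a density in the set $\Sigma$ of all upper semicontinuous log-concave densities on $\mathbb R^d$. The loss is the Hellinger distance,
$$h^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$
We write $f(Q)=\int_Qf$, and $|Q|$ for the volume of $Q$.

For $1\le k\le d$, let $\Sigma_k$ be the set of $f\in\Sigma$ such that, for some invertible matrix $B$, the coordinates of $BX_1$ split into independent groups of at most $k$ coordinates. Neither $B$ nor the groups are known. The set $\Sigma_1$ is the log-concave independent component model (see [17], [12]). It contains the log-concave densities with independent coordinates.

The letters $c,C$ denote positive constants that depend only on $d$, unless stated otherwise. The symbol $\asymp$ refers to such constants. We assume $n\ge n_0(d)$ throughout.

### 1.2 Minimax approach

Put
$$\varphi_{n,1}^2=n^{-4/5},\qquad \varphi_{n,d}^2=n^{-2/(d+1)}(\log n)^{C}\quad(d\ge2).$$
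The log-concave maximum likelihood estimator $\bar f_n$ satisfies
$$\sup_{f\in\Sigma}\mathbb E_fh^2(\bar f_n,f)\le C\varphi_{n,d}^2. \tag{1.1}$$
This is due to Kim and Samworth [11] for $d\le3$, and to Kur, Dagan and Rakhlin [13] for $d\ge4$. It is also shown in [11] that
$$\inf_{\tilde f_n}\sup_{f\in\Sigma}\mathbb E_fh^2(\tilde f_n,f)\ge cn^{-2/(d+1)}\qquad(d\ge2). \tag{1.2}$$
So the class $\Sigma$ suffers from the curse of dimensionality.

### 1.3 Adaptive approach

The maximum likelihood estimator is known to converge faster on some subclasses, such as densities with piecewise affine logarithm. This was proved by Kim, Guntuboyina and Samworth [10] for $d=1$, and by Feng, Guntuboyina, Kim and Samworth [7] for $d=2,3$. Those bounds involve the unknown density.

In one dimension, shape constraints are known to permit adaptive confidence intervals and bands; see Dümbgen [6], Cai, Low and Xia [4], and Walther et al. [18]. We know of no earlier description of the local Hellinger risk at every multivariate log-concave density. Nor do we know of an earlier optimal RNF for this class.

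### 1.4 Organization of the paper

Section 2 recalls the framework of random normalizing factors. Section 3 states the results. Section 4 contains the geometric lemmas, and Section 5 proves the upper and lower bounds.

## 2 Minimax risks with random normalizing factors

An RNF is a positive statistic $\rho_n$.

**Definition 2.1.** A pair $(\tilde f_n,\rho_n)$ is *honest* if
$$\sup_{f\in\Sigma}\mathbb E_f\big[\rho_n^{-2}h^2(\tilde f_n,f)\big]\le1 .$$

By Markov's inequality, the ball with centre $\tilde f_n$ and radius $\rho_n/\sqrt\gamma$ then covers $f$ with probability at least $1-\gamma$, for every $f\in\Sigma$.

Fix $0<\alpha\le1/4$. The following is a non-asymptotic form of the criterion used in [14], [8] and [19].

**Definition 2.2.** The *characteristic* of $\rho_n$ on a set $\Sigma_0\subset\Sigma$ is
$$x_n(\rho_n,\Sigma_0)=\inf\Big\{x>0:\ \inf_{f\in\Sigma_0}\mathbb P_f(\rho_n\le x)\ge1-\alpha\Big\}.$$
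The *optimal random rate* $\psi_n(\Sigma_0)$ is the infimum of $x_n(\rho_n,\Sigma_0)$ over all honest pairs.

*Remark 2.3.* Given $J$ honest pairs, select the one with the smallest factor and multiply that factor by $\sqrt J$. The resulting pair is honest. In particular, the usual requirement that $\rho_n$ should not exceed the order of the global minimax rate costs only a constant.

## 3 Main results

Let $f\in\Sigma$, and let $\Omega$ be the interior of $\{f>0\}$. For $x\in\Omega$ and $0<s\le1$, define
$$M_s(x)=\big\{u\in\mathbb R^d:\ f(x+u)f(x-u)\ge e^{-s}f(x)^2,\ \ f(x\pm u)\ge e^{-1}f(x)\big\}.$$
This is a symmetric convex body. On $x+M_s(x)$, the function $\log f$ is within $s$ of an affine function. Put $m_s(x)=f(x)|M_s(x)|$ on $\Omega$, and $m_s=0$ elsewhere. For $v>0$, let
$$s_v(x)=\sup\{s\in(0,1]:\ s^2m_s(x)\le v\},$$
$$\omega_f(v)=\int s_v^2\,f,\qquad W_f(v)=f(\{m_1\le v\}). \tag{3.1}$$
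Both functionals are affine invariant, and $W_f\le\omega_f$.

When $f$ is uniform on a convex body, the sets $x+M_s(x)$ are its Macbeath regions. Then $W_f$ corresponds to the wet part studied by Bárány and Larman [1], whose geometry suggested these definitions.

Define the neighbourhood
$$\mathcal V_n(f)=\{g\in\Sigma:\ h^2(f,g)\le\omega_f(1/n)\}.$$

**Theorem 3.1.** *Let $d\ge1$.*

*(i) There is an honest pair $(\hat f_n,\hat\rho_n)$ such that, for every $f\in\Sigma$,*
$$\mathbb E_fh^2(\hat f_n,f)+\mathbb E_f\hat\rho_n^2\le C\inf_{g\in\Sigma}\Big\{h^2(f,g)+\omega_g\Big(\frac{\log n}{n}\Big)\Big\}. \tag{3.2}$$

*(ii) For every $f\in\Sigma$,*
$$\inf_{\tilde f_n}\ \sup_{g\in\mathcal V_n(f)}\mathbb E_gh^2(\tilde f_n,g)\ge c\,\omega_f(1/n).$$

By (4.3) below, the bound (3.2) is at most $C\omega_f(1/n)\log n$ throughout $\mathcal V_n(f)$. So even an estimator designed for this one neighbourhood cannot improve uniformly on it, relative to the reported accuracy $\hat\rho_n$, by more than a factor $C\sqrt{\log n}$.

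*Remark 3.2.* The local rates vary widely.

- Suppose that the support of $f$ is a union of $J$ simplices, on each of which $\log f$ is affine. Then $\omega_f(1/n)\le CJ(\log n)^{d+1}/n$ by Lemma 4.8. Almost parametric accuracy is thus attainable and observable in every dimension.
- On $\Sigma_1$ we have $\omega_f(1/n)\le Cn^{-4/(d+4)}$ by Lemma 4.7. This order is exact for the standard Gaussian density, since there $m_s\le Cs^{d/2}$.

The next result assesses a given centre, for instance an estimator computed from other data. For a sufficiently large constant $A=A(d)$, put
$$\tau_n(f)=W_f\Big(\frac{A\log n}{n}\Big)+\inf_{0<v\le1/n}\Big\{\omega_f(v)+\frac1n\sqrt{\frac{\omega_f(v)}{v}}\Big\}.$$

**Theorem 3.3.** *For every fixed $f\in\Sigma$ there is an RNF $\rho_{n,f}$ such that, for all $g\in\Sigma$,*
$$\mathbb E_g\big[\rho_{n,f}^{-2}h^2(f,g)\big]\le1,\qquad \mathbb E_g\rho_{n,f}^2\le C\{h^2(f,g)+\tau_n(f)\}.$$

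This leads to the optimal random rates under independence.

**Theorem 3.4.** *Let $d\ge2$. There is an honest pair $(f_n^*,\rho_n^*)$, not depending on $k$ or $\alpha$, with the following properties for $1\le k\le d$ and fixed $0<\alpha\le1/4$.*

*(i) If $d>4k-4$, then*
$$c\,n^{-4/(d+8)}\le\psi_n(\Sigma_k)\le x_n(\rho_n^*,\Sigma_k)\le C\alpha^{-1/2}n^{-4/(d+8)}.$$

*(ii) If $d\le4k-4$, then $\psi_n(\Sigma_k)$ and $x_n(\rho_n^*,\Sigma_k)$ both equal $n^{-1/(k+1)+o(1)}$ as $n\to\infty$.*

*Moreover, $\rho_n^*\le C\hat\rho_n$, where $\hat\rho_n$ is the factor of Theorem 3.1.*

*Remark 3.5.* The lower bound in (i) uses only the standard Gaussian density as a point of the hypothesis. Hence (i) also gives the optimal random rate for the hypothesis of independent coordinates, for every $d\ge2$. Up to logarithms, the accuracies compare as follows.

| Problem | Rate in $h$ |
|---|---|
| Global minimax on $\Sigma$ | $n^{-1/(d+1)}$ |
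| Local minimax at the Gaussian | $n^{-2/(d+4)}$ |
| Certified under independence | $n^{-4/(d+8)}$ |

For large $d$, the hypothesis multiplies the global exponent by almost four. In the setting of [19] the corresponding factor is almost two. In case (ii), the certified exponent is the same as if the structure were known to hold.

*Remark 3.6.* We do not track the dependence of the constants on $d$, and we make no claim about computing time. We leave open whether the logarithm in (3.2) and the factor $n^{o(1)}$ in Theorem 3.4(ii) can be removed.

## 4 Preliminary results

We use two standard facts.

First, a log-concave density $q$ with mean zero and identity covariance satisfies ([15], [11])
$$q(x)\le Ce^{-c|x|}\ \text{ on }\mathbb R^d,\qquad q(x)\ge c\ \text{ for }|x|\le c. \tag{4.1}$$
By concavity, $\log q$ is then $C$-Lipschitz on a ball of radius $c$ about the origin.

Second, parallelepipeds form a Vapnik–Chervonenkis class. Let $P_n$ be the empirical measure. The relative deviation inequalities [3, Theorem 5.1] show that, with probability at least $1-1/n$,
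$$\big|\sqrt{P_n(Q)}-\sqrt{f(Q)}\big|\le\sqrt{t_n}\quad\text{for all parallelepipeds }Q, \tag{4.2}$$
where $t_n=C\log n/n$.

Write $U=-\log f$. A superscript indicates the density when two densities are involved. For $0<\lambda\le1$, convexity gives $\lambda M_s\subset M_{\lambda s}\subset M_s$. If $\ell$ is a supporting affine function of $U$ at $x$, it also gives
$$|U-U(x)|\le\lambda,\qquad 0\le U-\ell\le\lambda s\qquad\text{on }x+\lambda M_s(x).$$
In particular $m_s\le e$. On $\Omega$, the map $s\mapsto s^2m_s(x)$ is continuous and strictly increasing, so $s_v^2m_{s_v}=v$ wherever $m_1\ge v$. For $K\ge1$ and $v\le1$ it follows that
$$s_{Kv}\le\sqrt K\,s_v,\qquad \omega_f(Kv)\le K\omega_f(v),\qquad \omega_f(v)\ge v/e. \tag{4.3}$$

In the next lemma, $\sigma$ is either the constant function $1$ or the function $s_v$, and $M(x)=M_{\sigma(x)}(x)$.

**Lemma 4.1.** *If $x\in\Omega$ and $y\in x+\frac1{16}M(x)$, then $y\in\Omega$ and*
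$$f(y)\asymp f(x),\qquad\sigma(y)\asymp\sigma(x),\qquad cM(x)\subset M(y)\subset CM(x).$$
*Moreover, for fixed $0<\eta\le1/16$ and all $y\in\Omega$,*
$$\int_\Omega\frac{\mathbf 1\{y\in x+\eta M(x)\}}{|M(x)|}\,dx\asymp1, \tag{4.4}$$
*with constants depending on $d$ and $\eta$.*

**Proof.** Let $y-x$ and $u$ belong to $\frac14M_s(x)$. Then $y\pm u\in x+\frac12M_s(x)$, so
$$U(y+u)+U(y-u)-2U(y)\le s,\qquad U(y\pm u)-U(y)\le3/4.$$
Hence $\frac14M_s(x)\subset M_s(y)$. If $y-x\in\frac1{16}M_s(x)$, then $x-y\in\frac14M_s(y)$. Exchanging $x$ and $y$ gives $M_s(y)\subset4M_s(x)$.

Take $s=\sigma(x)$. Then $m_s(y)\asymp m_s(x)$. By (4.3), this gives $\sigma(y)\asymp\sigma(x)$, and the inclusions follow.

These inclusions show that the set of $x$ contributing to (4.4) lies between $y+c\eta M(y)$ and $y+CM(y)$. On this set $|M(x)|\asymp|M(y)|$. ■

For a second density $g$, put
$$H_\sigma(x)=\frac1{|M(x)|}\int_{x+M(x)/16}(\sqrt f-\sqrt g)^2 .$$
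Let $Q\subset x+\frac1{16}M(x)$ satisfy $|Q|\ge c|M(x)|$. Then $f(Q)\asymp f(x)|M(x)|$. The triangle inequality in $L_2(Q)$ and (4.4) give
$$f(x)\Big(\sqrt{g(Q)/f(Q)}-1\Big)^2\le CH_\sigma(x),\qquad\int_\Omega H_\sigma\le Ch^2(f,g). \tag{4.5}$$

Consider the cube $[-1,1]^d$ together with the $2^d$ cubes obtained from $[1,2]^d$ by changing signs of coordinates. A *frame of height $s$ at $x$* is an affine image $Q_0,Q_1,\dots,Q_{2^d}$ of this system with three properties:

- the central cell $Q_0$ has centre $x$;
- all cells lie in $x+\frac1{16}M_s(x)$;
- $Q_0\supset x+cM_s(x)$.

Frames exist by John's theorem. Each cell has $f(Q_j)\asymp m_s(x)$.

**Lemma 4.2.** *Let $g\in\Sigma$. Suppose that, for a frame of $f$ of height $s$ at $x$,*
$$\varepsilon:=\max_j|g(Q_j)/f(Q_j)-1|\le1/2.$$
*Then*
$$|\log(g/f)|\le C(s+\varepsilon)\ \text{ on }Q_0,\qquad m^g_{(s+\varepsilon)\wedge1}(x)\ge c\,m^f_s(x).$$

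**Proof.** Let $\ell$ support $U$ at $x$. The function $\chi=\log g+\ell$ is concave. On the cells of the frame it lies between $\log(g/f)-s$ and $\log(g/f)$.

Put $b=s+2\varepsilon$. Each outer cell contains a point where $g/f\ge1-\varepsilon$, and hence $\chi\ge-b$. The convex hull of these $2^d$ points contains $Q_0$. Indeed, in the model coordinates, the point whose signs match a direction $\theta$ has scalar product at least $\|\theta\|_1$ with it.

Thus $\chi+b$ is nonnegative and concave on $Q_0$. By Jensen's inequality, its $f$-weighted mean on $Q_0$ is at most $\varepsilon+b$. Its Lebesgue mean is comparable to that mean. Its maximum is at most $d+1$ times its Lebesgue mean. This proves the first claim.

For $u\in Q_0-x$, the second difference of $-\log g$ at $x$ is therefore at most $C(s+\varepsilon)$, and the first differences are at most $C$. By convexity, $c(Q_0-x)\subset M^g_{(s+\varepsilon)\wedge1}(x)$. Since $g(x)\asymp f(x)$, the second claim follows. ■

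**Lemma 4.3.** *For $f,g\in\Sigma$ and $0<v\le1$,*
$$\omega_g(v)\le C\{\omega_f(v)+h^2(f,g)\}.$$

**Proof.** On $\Omega^f$, put $\sigma=s_v^f$ and $\zeta=\sigma+\sqrt{H_\sigma/f}$.

Suppose that $\zeta(x)\le c$. By (4.5), Lemma 4.2 applies at height $\sigma(x)$ with $\varepsilon\le C\zeta(x)$. It gives $(\sigma+\varepsilon)^2m^g_{\sigma+\varepsilon}\ge cv$ at $x$. By (4.3), $s_v^g(x)\le C\zeta(x)$. The last inequality is trivial if $\zeta(x)>c$.

Since $g\le2f+2(\sqrt f-\sqrt g)^2$, we obtain $\omega_g(v)\le C\int\zeta^2f+2h^2(f,g)$. Now apply (4.5). ■

**Lemma 4.4.** *For $0<v\le c$,*
$$W_f(v)\le C\,f(\{cv\le m_1\le Cv\}).$$
*If $d=1$, then $W_f(v)\le Cv$ for all $v>0$.*

**Proof.** We may assume that $f$ has mean zero and identity covariance. Then $m_1(0)\ge c$ by (4.1), and we take $v<m_1(0)$.

Fix a unit vector $\theta$ and put $V(r)=U(r\theta)$. By (4.1) and convexity, the slopes of $V$ are at least $-C$ on $[-c,\infty)$, and at least $c$ on $[C,\infty)$.

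Suppose that the ray in direction $\theta$ meets $\Omega\cap\{m_1\le v\}$. Let $r_0$ be the infimum of the corresponding radii, and put $x=r_0\theta\in\Omega$. Every neighbourhood of $x$ contains a point with $m_1\le v$ and a point with $m_1>v$. So $m_1(x)\asymp v$ by Lemma 4.1.

Let $\lambda=\sup\{t:V(r_0+t)\le V(r_0)+1\}$. The slope bounds and convexity give
$$0<\lambda\le C,\qquad V(r_0\pm c\lambda)\le V(r_0)+\tfrac12,\qquad V(r_0+t)\ge V(r_0)-C+t/\lambda\quad(t\ge0).$$
The middle inequality shows that $c\lambda\theta\in M_1(x)$. The last one gives
$$\int_{r_0}^\infty f(r\theta)r^{d-1}dr\le Cf(x)\lambda(r_0+\lambda)^{d-1}\le C\int_{r_0}^{r_0+c\lambda/16}f(r\theta)r^{d-1}dr .$$
On the last segment $m_1\asymp v$. Integration over $\theta$ proves the first claim.

If $d=1$, the middle expression is at most $Cm_1(x)\le Cv$. The case $v>c$ is trivial. ■

**Lemma 4.5.** *Let $f,g\in\Sigma$ and $0<t\le1$. If $|\sqrt{f(Q)}-\sqrt{g(Q)}|\le2\sqrt t$ for all parallelepipeds $Q$, then*
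$$h^2(f,g)\le C\omega_f(t).$$

**Proof.** By (4.3), we may assume that $t$ is smaller than any given constant. For a frame of height $s$ at $x$,
$$\big|\sqrt{g(Q_j)/f(Q_j)}-1\big|\le C\sqrt{t/m_s^f(x)}.$$
Take $s=1$ and a large constant $K$. Lemma 4.2 yields
$$m_1^f(x)\ge Kt\ \Longrightarrow\ g(x)\asymp f(x)\ \text{ and }\ m_1^g(x)\ge c\,m_1^f(x). \tag{4.6}$$
The same implication holds with $f$ and $g$ exchanged.

Let $D=\{m_1^f\ge Kt\}$. For $x\in D$, take $s=s_t^f(x)$, so that $t/m_s^f(x)=s^2$. Then
$$(\sqrt{f(x)}-\sqrt{g(x)})^2\le Cs^2f(x).$$
This follows from Lemma 4.2 if $s$ is small, and from (4.6) otherwise. So $D$ contributes at most $C\omega_f(t)$ to $h^2(f,g)$.

We also have $f(D^c)\le W_f(Kt)\le K\omega_f(t)$. It remains to bound $g(D^c)$.

By the exchanged form of (4.6), $D^c\subset\{m_1^g\le K't\}$ for every sufficiently large constant $K'$. Fix $K'$ so large that Lemma 4.4, applied to $g$, gives
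$$g(D^c)\le C\,g(\{Kt\le m_1^g\le CK't\}).$$
On the last set, the two forms of (4.6) give $g\asymp f$ and $m_1^f\le Ct$. Hence $g(D^c)\le CW_f(Ct)\le C\omega_f(t)$. ■

The next lemma shows that $f$ can be lowered near $x$ by a relative amount $s$, at a cost of order $s^2m_s(x)$.

**Lemma 4.6.** *For $x\in\Omega$ and $0<s\le1$, there is an affine function $\ell$ such that $\Delta=(\sqrt f-e^{-\ell/2})_+$ satisfies*
$$\int\Delta^2\le Cs^2m_s(x),\qquad\Delta^2\ge cs^2f(x)\ \text{ on }x+cM_s(x).$$

**Proof.** Put $\phi(u)=U(x+u)-U(x)$. For $p\in\mathbb R^d$, let
$$F(u)=\exp\{(\langle p,u\rangle-(1+s)\phi(u))/s\}.$$
As a function of $p$, the integral $\int F$ is lower semicontinuous. It tends to infinity with $|p|$, because $x\in\Omega$. The set where it is finite is nonempty, and is open by (4.1). At a minimizer $p$, therefore, $F$ has barycentre zero.

Fix this $p$, and make a linear change of variables so that $F/\int F$ has identity covariance. Since $F(0)=1$, (4.1) gives
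$$\log F(u)\le C-c|u|\ \text{ everywhere},\qquad|\log F(u)|\le C|u|\ \text{ for }|u|\le c.$$
Put $Y=(\langle p,u\rangle-\phi)/s$. Where $\phi$ is finite, we have $\log F=Y-\phi$ and
$$\phi=\frac{\langle p,u\rangle-s\log F}{1+s},\qquad Y=\frac{\langle p,u\rangle+\log F}{1+s}. \tag{4.7}$$

Let $L=\{u:|u|\le1,\ |\langle p,u\rangle|\le1\}$. Its volume is of order $(1+|p|)^{-1}$. By (4.7), $cL\subset M_s(x)$, and $Y\ge-1/2$ on $cL$.

Conversely, let $u\in M_s(x)$. Then $\log F(u)+\log F(-u)\ge-2$, so $|u|$ and $|\log F(u)|$ are at most $C$. Since $|\phi(u)|\le1$, also $|\langle p,u\rangle|\le C$. Thus $M_s(x)\subset CL$.

Define $\ell(x+u)=U(x)+s+\langle p,u\rangle$, so that $\ell-U=s(1+Y)$. The lower bound on $\Delta$ follows. For the upper bound, we use $(1+Y)_+^2e^{-Y}\le Ce^{-|Y|/2}$ and (4.7):
$$\Delta^2(x+u)\le s^2f(x)Fe^{-Y}(1+Y)_+^2\le Cs^2f(x)F^{1/2}e^{-|\langle p,u\rangle|/4}.$$
The integral of the right side is at most $Cs^2f(x)/(1+|p|)\le Cs^2m_s(x)$. ■

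The following proof uses Theorem 3.1(ii). That result is proved in Section 5.2.1, without using Lemma 4.7.

**Lemma 4.7.** *Let $0<a<2/(k+1)$ with $a\ne4/(d+4)$, and put $b=\min\{a,4/(d+4)\}$. For $f\in\Sigma_k$ and $0<v\le1$,*
$$W_f(v)\le Cv^a,\qquad\omega_f(v)\le Cv^b,\qquad\tau_n(f)\le C\Big\{n^{-8/(d+8)}+\Big(\frac{\log n}n\Big)^a\Big\}.$$
*The constants may also depend on $a$.*

**Proof.** First let $f$ be any log-concave density in dimension $j\le k$. We claim that
$$\int_\Omega f\,m_s^{-a}\le Cs^{-aj/2}. \tag{4.8}$$

For $j\ge2$, Theorem 3.1(ii) and (1.1) give $W_f(1/n)\le\omega_f(1/n)\le C\varphi_{n,j}^2$. For $j=1$, we use Lemma 4.4. In either case $W_f(v)\le Cv^{a'}$ for some $a'>a$. This proves (4.8) for $s=1$.

For general $s$, fix $x\in\Omega$. Choose coordinates in which the central cell of a frame of height $1$ at $x$ is $[-1,1]^j$. On $[-\frac12,\frac12]^j$, the function $U$ is $C$-Lipschitz. For $r\le1/4$, put
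$$\delta_r(y)=\sum_{i=1}^j\{U(y+re_i)+U(y-re_i)-2U(y)\}.$$
Integration along the coordinate lines gives $\int_{[-1/4,1/4]^j}\delta_r\le Cr^2$.

If $y$ lies in this cube and $\delta_r(y)\le s$, then all the vectors $\pm re_i$ belong to $M_s(y)$. In that case $m_s(y)\ge cr^jm_1(x)$. So this inequality fails on a fraction at most $Cr^2/s$ of the cube. Since $aj<2$, the mean of $m_s^{-a}$ over the cube is at most $Cs^{-aj/2}m_1(x)^{-a}$. Multiply by $f(x)$, integrate in $x$, and use (4.4). This proves (4.8).

Now let $f\in\Sigma_k$. By affine invariance we may assume that $f$ is a product over its groups. Then $M_s(x)$ contains $d^{-1}$ times the product of the corresponding bodies of the factors. Hence $\int fm_s^{-a}\le Cs^{-ad/2}$. By Markov's inequality,
$$f(\{s_v\ge s\})\le C\big(v\,s^{-(d+4)/2}\big)^a .$$
Taking $s=1$ bounds $W_f$. Integrating the minimum of this bound and $1$ against $2s\,ds$ bounds $\omega_f$.

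Finally, take $v=n^{-2/(1+b)}$ in the definition of $\tau_n$. The infimum there is at most $Cn^{-2b/(1+b)}$. This exponent equals $8/(d+8)$ if $b=4/(d+4)$, and is at least $a$ if $b=a$. ■

**Lemma 4.8.** *Suppose that the support of $f\in\Sigma$ is a union of $J$ simplices, on each of which $\log f$ is affine. Then $\omega_f(v)\le CJv\log^{d+1}(1/v)$ for $v\le1/2$.*

**Proof.** Normalize $f$ as in (4.1), and put $\lambda=\log(1/v)$. The set $\{f<v^2\}$ has mass at most $v\int\sqrt f\le Cv$. Its complement lies in a cube of side $C\lambda$. Intersecting the simplices with this cube and triangulating gives at most $CJ$ simplices $S$, each with $|S|\le C\lambda^d$.

Let $x$ be interior to $S$, with $f(x)\ge v^2$ and barycentric coordinates $b_0,\dots,b_d$. The symmetric body $\{u:x\pm u\in S\}$ has volume at least $c|S|\prod b_i$. On it, $U(x+u)-U(x)$ is linear and bounded in absolute value by $\log(\max f/f(x))\le C\lambda$. Its central slab $\{|U(x+u)-U(x)|\le1\}$ therefore carries at least a fraction $c/\lambda$ of its volume.

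Thus $|M_s(x)|\ge c|S|\prod b_i/\lambda$ for every $s$, and
$$s_v^2(x)f(x)\le C\min\Big\{1,\frac{v\lambda}{|S|\prod b_i}\Big\}.$$
The integral of the right side over $S$ is at most $Cv\lambda^{d+1}$. ■

## 5 Proofs of the theorems

### 5.1 Upper bounds

Frames and estimators can be selected from countable dense families, at the cost of changing constants. We omit the resulting routine checks of measurability.

#### 5.1.1 Proof of Theorem 3.1(i)

We use a multiscale confidence set in the spirit of [6] and [18]. Related minimum distance estimators appear in [5].

Let $\mathcal C_n$ be the set of $g\in\Sigma$ that satisfy (4.2) in place of $f$. Let $\hat f_n$ be an element of $\mathcal C_n$, and put
$$\hat\rho_n^2=2\,\mathrm{diam}_h^2(\mathcal C_n)+4/n .$$
If $\mathcal C_n$ is empty, take any $\hat f_n\in\Sigma$ and set the diameter to zero.

When $f\in\mathcal C_n$, the ratio $h^2(\hat f_n,f)/\hat\rho_n^2$ is at most $1/2$. The complementary event has probability at most $1/n$, and on it the ratio is at most $n/2$. So the pair is honest.

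When $f\in\mathcal C_n$, Lemma 4.5 gives $\mathrm{diam}_h^2(\mathcal C_n)\le C\omega_f(t_n)$. By (4.3), the left side of (3.2) is at most $C\omega_f(\log n/n)$. Lemma 4.3 completes the proof. ■

#### 5.1.2 Proof of Theorem 3.3

We follow Robins and van der Vaart [16] in estimating a quadratic functional around the centre. The Hellinger loss is not quadratic in $g$, so we first find a region on which it is comparable to such a functional.

Write $\tau=\tau_n(f)$, and note that $\tau\ge c/n$ by (4.3). Choose $v\le1/n$ that attains the infimum in $\tau_n(f)$ within a factor of two.

For each $x\in\Omega$, choose a frame $(Q_j(x))$ of height $1$. Also choose a frame $(R_j(x))$ of height $s_v(x)$. After shrinking the second frame by a constant factor, we may assume that it lies in $Q_0(x)$.

Split the sample into two halves, with empirical measures $P'$ and $P''$. Let $\mathcal E$ be the event (4.2) for the first half and the true density $g$. Then $\mathbb P_g(\mathcal E^c)\le C/n$.

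**The region of comparison.** Put
$$G=\Big\{x:\ m_1(x)>\frac{A\log n}n,\quad\max_j\Big|\frac{P'(Q_j(x))}{f(Q_j(x))}-1\Big|\le\frac14\Big\}.$$
Work on $\mathcal E$. If $A$ is large and $m_1(x)>A\log n/n$, then $\sqrt{P'(Q_j)/f(Q_j)}$ and $\sqrt{g(Q_j)/f(Q_j)}$ differ by at most $1/100$. There are two cases for such an $x$.

- If $x\in G$, Lemma 4.2 gives $g\le Cf$ on $Q_0(x)$.
- If $x\notin G$, then $|\sqrt{g(Q_j)/f(Q_j)}-1|\ge1/10$ for some $j$. So $f(x)\le CH_1(x)$ by (4.5).

The second case gives $f(G^c)\le C\{h^2(f,g)+\tau\}$. The same bound holds for $g(G^c)$, because $g(G^c)\le2f(G^c)+2h^2(f,g)$.

**The quadratic functional.** Define
$$T=\int_Gf(x)\sum_j\Big(\frac{g(R_j(x))}{f(R_j(x))}-1\Big)^2dx,\qquad\Theta=T+f(G^c)+g(G^c).$$
For $x\in G$ we have $g(R_j)\le Cf(R_j)$. Hence (4.5) gives $T\le Ch^2(f,g)$.

Conversely, let $x\in G$ and $\varepsilon=\max_j|g(R_j)/f(R_j)-1|$. Then
$$(\sqrt{f(x)}-\sqrt{g(x)})^2\le Cf(x)\{s_v^2(x)+\varepsilon^2\}.$$
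This follows from Lemma 4.2 if $\varepsilon\le1/2$, and from $g(x)\le Cf(x)$ otherwise. Consequently, on $\mathcal E$,
$$h^2(f,g)\le C(\Theta+\tau),\qquad\Theta\le C\{h^2(f,g)+\tau\}. \tag{5.1}$$

**Estimation of $\Theta$.** Condition on the first half of the sample. Consider the Hilbert space of functions of $(x,j)$, $x\in G$, with squared norm $\|z\|^2=\sum_j\int_Gz(x,j)^2f(x)dx$. To an observation $X$, associate the vector
$$\xi(x,j)=\frac{\mathbf 1\{X\in R_j(x)\}}{f(R_j(x))}-1 .$$
Its mean $\mu$ satisfies $\|\mu\|^2=T$. Let $\Gamma$ be its covariance operator. Since $s_v^2m_{s_v}=v$ on $G$,
$$\operatorname{tr}\Gamma\le\sum_j\int_Gf\,\frac{g(R_j)}{f(R_j)^2}\le C\int_G\frac{f}{m_{s_v}}\le\frac{C\omega_f(v)}v .$$
By (4.4), the sum $\sum_j\int_Gf(x)\mathbf 1\{X\in R_j(x)\}/f(R_j(x))\,dx$ is at most $C$ for every $X$. The Cauchy–Schwarz inequality then gives
$$\langle\Gamma z,z\rangle\le C\sum_j\int_Gz(x,j)^2f(x)\frac{g(R_j(x))}{f(R_j(x))}\,dx\le C\|z\|^2 .$$

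Let $\xi_1,\dots,\xi_N$ be the vectors of the second half of the sample. Put
$$\hat T=\frac1{N(N-1)}\sum_{i\ne l}\langle\xi_i,\xi_l\rangle,\qquad\hat\Theta=\hat T+f(G^c)+P''(G^c).$$
The statistic $\hat\Theta$ is conditionally unbiased for $\Theta$. The conditional variance of $\hat T$ is
$$\frac4N\langle\Gamma\mu,\mu\rangle+\frac{2}{N(N-1)}\operatorname{tr}\Gamma^2 .$$
Hence, on $\mathcal E$,
$$\operatorname{Var}\hat\Theta\le C\Big(\frac\Theta n+\frac{\omega_f(v)}{vn^2}\Big)\le C\tau(\Theta+\tau). \tag{5.2}$$

**The factor.** Let $\rho^2=\min(1,\hat\Theta_+)+\tau$. By (5.1), (5.2) and the bound on $\mathbb P_g(\mathcal E^c)$,
$$\mathbb E_g\rho^2\le C\{h^2(f,g)+\tau\}.$$

On $\mathcal E$, the ratio $h^2(f,g)/\rho^2$ is at most $C$ unless $\Theta>\tau$ and $\hat\Theta<\Theta/2$. By Chebyshev's inequality, this exception has conditional probability at most $C\tau/\Theta$. When it occurs, the ratio is at most $C\Theta/\tau$. On $\mathcal E^c$ the ratio is at most $Cn$.

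Thus $\mathbb E_g[h^2(f,g)/\rho^2]\le C$. A constant multiple of $\rho$ is the required factor. ■

#### 5.1.3 Upper bounds in Theorem 3.4

We first construct an estimator $\hat f_{n,k}$ with values in $\Sigma_k$ such that
$$\sup_{f\in\Sigma_k}\mathbb E_fh^2(\hat f_{n,k},f)\le C\varphi_{n,k}^2. \tag{5.3}$$
We use three subsamples with sizes of order $n$. For $f\in\Sigma_k$, choose the matrix $B$ so that $BX_1$ has identity covariance.

Let $\hat S$ be the empirical covariance of the first subsample. By (4.1) and Chebyshev's inequality, with probability at least $1-C/n$ the matrix $L=B\hat S^{1/2}$ has all its singular values in $[1/2,2]$.

Take an $n^{-2}$-net of the set of such matrices, and all partitions of the coordinates into groups of size at most $k$. This gives at most $n^C$ pairs. For each pair $(L',\text{partition})$, transform the second subsample by $L'\hat S^{-1/2}$. Compute the log-concave maximum likelihood estimator for each group, form the product, and transform back. Each resulting candidate belongs to $\Sigma_k$.

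Consider the true partition and the point $L'$ of the net nearest to $L$. A density $q$ as in (4.1) is unimodal on lines and has exponential tails. So $\int|x|\,|\nabla q|\le C$, with the gradient understood as a measure. A linear map within $Cn^{-2}$ of the identity therefore changes $q$ by at most $Cn^{-2}$ in $L_1$.

It follows that the law of $L'\hat S^{-1/2}X_1$ is within $Cn^{-2}$, in $h^2$, of the product of its group marginals. These marginals are log-concave. By (1.1) and the subadditivity of $h^2$ over products, this candidate has risk at most $C\varphi_{n,k}^2$.

Finally, we use the third subsample to select a candidate. Given $J$ densities $g_1,\dots,g_J$ and $N$ independent observations, selection by Hellinger tests has risk at most $C\{\min_jh^2(f,g_j)+\log(2J)/N\}$ (Birgé [2]). This proves (5.3).

Now compute $\hat f_{n,k}$ from one half of the data. Apply Theorem 3.3 to this centre, using the other half. This gives an honest pair. By Lemma 4.7, its factor $\rho_{n,k}$ satisfies
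$$\sup_{f\in\Sigma_k}\mathbb E_f\rho_{n,k}^2\le C\Big\{\varphi_{n,k}^2+n^{-8/(d+8)}+\Big(\frac{\log n}n\Big)^a\Big\}$$
for every $a$ allowed in that lemma.

If $d>4k-4$, then $2/(k+1)>8/(d+8)$, and we choose $a$ between these two numbers. The right side is then at most $Cn^{-8/(d+8)}$. For $k=1$ this uses $4/5\ge8/(d+8)$, which holds because $d\ge2$.

If $d\le4k-4$, we take $a$ arbitrarily close to $2/(k+1)$. The resulting bound is $n^{-2/(k+1)+o(1)}$.

Combine these $d$ pairs and the pair of Theorem 3.1 as in Remark 2.3, and call the result $(f_n^*,\rho_n^*)$. Markov's inequality gives the stated bounds on its characteristic. ■

### 5.2 Lower bounds

#### 5.2.1 Proof of Theorem 3.1(ii)

Put $v=1/n$ and $\omega=\omega_f(v)$. Some translate $g$ of $f$ has $h^2(f,g)=v/e$. It belongs to $\mathcal V_n(f)$ by (4.3), and the two-point bound gives a risk of at least $cv$. We may therefore assume that $\omega/v$ exceeds a large constant.

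**Construction of a discrete family of densities.** Let $D=\{m_1>v\}$ and $M(x)=M_{s_v(x)}(x)$. Lemma 4.4, applied at a large constant multiple of $v$, gives
$$W_f(v)\le Cf(\{v<m_1\le Cv\}).$$
On the last set $s_v\ge c$. Hence $\int_Ds_v^2f\ge c\omega$.

Fix a small constant $\eta$. Choose a maximal family of disjoint sets $B_j=x_j+\eta M(x_j)$ with $x_j\in D$. It is finite, since $\int_{B_j}s_v^2f\asymp v$ by Lemma 4.1.

For $x\in D$, the set $x+\eta M(x)$ meets some $B_j$. Lemma 4.1 then gives
$$x\in x_j+C\eta M(x_j)\subset x_j+\tfrac1{16}M(x_j).$$
The integral of $s_v^2f$ over each of these larger sets is at most $Cv$. So the family has at least $c\omega/v$ members. Keep $N=\lfloor c_1\omega/v\rfloor$ of them, where $c_1$ is a small constant.

Lemma 4.6 provides affine functions $\ell_j$ and functions $\Delta_j$ with
$$\int\Delta_j^2\le Cv,\qquad\int_{B_j}\Delta_j^2\ge cv.$$
The supports of the $\Delta_j$ may overlap, so we thin the family. Let $I$ contain each index independently with probability $\pi$. Since $(a-b)_+^2\ge a^2/2-b^2$ for $a,b\ge0$, and the $B_j$ are disjoint,
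$$\mathbb E\sum_{j\in I}\int_{B_j}\Big(\Delta_j-\max_{l\in I\setminus\{j\}}\Delta_l\Big)_+^2\ge(c\pi-C\pi^2)Nv. \tag{5.4}$$
Choose a small constant $\pi$, and fix a set $I$ for which the sum is at least $cNv$.

For $z\in\{0,1\}^I$, define
$$\sqrt{q_z}=\sqrt f-\max_{j\in I}z_j\Delta_j,\qquad g_z=q_z\Big/\int q_z.$$
The function $q_z$ is the minimum of $f$ and some of the functions $e^{-\ell_j}$. Hence it is log-concave. Also $\|\sqrt f-\sqrt{q_z}\|_2^2\le CNv$. For small $c_1$, this gives $\int q_z\ge1/4$ and $g_z\in\mathcal V_n(f)$.

**Proof of the lower bound.** Let $z$ and $z'$ differ only in coordinate $j$. Then $\|\sqrt{q_z}-\sqrt{q_{z'}}\|_2^2\le Cv$, so $h^2(g_z,g_{z'})\le C/n$. The two laws of the sample are therefore at total variation distance at most $1-c$.

The normalizing factors $(\int q_z)^{-1/2}$ and $(\int q_{z'})^{-1/2}$ differ by at most $C\sqrt v$. Hence
$$\int_{B_j}(\sqrt{g_z}-\sqrt{g_{z'}})^2\ge\frac12\int_{B_j}\Big(\Delta_j-\max_{l\in I\setminus\{j\}}\Delta_l\Big)_+^2-Cv\,f(B_j).$$

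Now apply Assouad's argument. Bound the loss below by the sum of its parts on the disjoint sets $B_j$, average over $z$, and use the two-point bound in each coordinate. By the choice of $I$ in (5.4), and since $\sum_jf(B_j)\le1$,
$$\max_z\mathbb E_{g_z}h^2(\tilde f_n,g_z)\ge cNv-Cv .$$
This is at least $c\omega$, because $\omega/v$ is large. ■

#### 5.2.2 Lower bounds in Theorem 3.4

Let $(\tilde f_n,\rho_n)$ be honest, and let $x>x_n(\rho_n,\Sigma_k)$.

**The testing bound.** We use Ingster's random sign construction [9]. Let $f_0\in\Sigma_1$ be the standard Gaussian density. Fix a smooth nonzero function $w$ supported in $(0,1)^d$, with $\int w=0$.

Put $r=1/\lceil n^{2/(d+8)}\rceil$. Divide $[0,1]^d$ into cubes $y_j+[0,r]^d$. For signs $z_j=\pm1$, let
$$g_z(y)=f_0(y)+\kappa r^2\sum_jz_j\,w\big((y-y_j)/r\big).$$
The perturbation is supported in $[0,1]^d$, and its $C^2$ norm is at most $C\kappa$. Since $\nabla^2\log f_0=-I_d$, every $g_z$ belongs to $\Sigma$ when $\kappa$ is small. Moreover, $h(g_z,f_0)\ge c\kappa r^2$.

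Let $Z$ be the likelihood ratio of the uniform mixture of the laws $\mathbb P_{g_z}$ with respect to $\mathbb P_{f_0}$. For independent uniform sign vectors $z,z'$,
$$\mathbb E_{f_0}Z^2=\mathbb E\Big(1+\int\frac{(g_z-f_0)(g_{z'}-f_0)}{f_0}\Big)^n\le\big(\cosh(Cn\kappa^2r^{d+4})\big)^{r^{-d}}\le e^{C\kappa^4}.$$
Fix $\kappa$ so small that the mixture is within $1/4$ of $\mathbb P_{f_0}$ in total variation.

The event $\{\rho_n\le x,\ h(\tilde f_n,f_0)\le2x\}$ has probability at least $1-\alpha-1/4\ge1/2$ under $f_0$. So it has probability at least $1/4$ under some $g_z$. Honesty at this $g_z$ gives
$$\frac{(h(g_z,f_0)-2x)_+^2}{4x^2}\le1.$$
Hence $x\ge cr^2\ge cn^{-4/(d+8)}$. This completes the proof of (i).

**The estimation bound.** Let $k\ge2$, and let $q$ be any log-concave density on $\mathbb R^k$. Append $d-k$ independent standard Gaussian coordinates to each observation from $q$. The resulting density belongs to $\Sigma_k$.

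The marginal of $\tilde f_n$ on the first $k$ coordinates is then within $3x$ of $q$ with probability at least $1-1/4-1/9>0.6$. Repeat this on $C\log n$ independent samples. Select an estimate that is within $6x$ of more than half of the estimates, if one exists. With probability at least $1-1/n$, such an estimate exists and is within $9x$ of $q$.

By (1.2),
$$81x^2+2/n\ge c(n\log n)^{-2/(k+1)} .$$
Thus $x\ge n^{-1/(k+1)+o(1)}$. This completes the proof of (ii). ■

## References

[1] I. Bárány, D. G. Larman, Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** (1988), 274–291.

[2] L. Birgé, Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** (2006), 273–325.

[3] S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9** (2005), 323–375.

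[4] T. T. Cai, M. G. Low, Y. Xia, Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* **41** (2013), 722–750.

[5] I. Diakonikolas, D. M. Kane, A. Stewart, Learning multivariate log-concave distributions. *Proceedings of the Conference on Learning Theory* (2017).

[6] L. Dümbgen, Optimal confidence bands for shape-restricted curves. *Bernoulli* **9** (2003), 423–449.

[7] O. Y. Feng, A. Guntuboyina, A. K. H. Kim, R. J. Samworth, Adaptation in multivariate log-concave density estimation. *Ann. Statist.* **49** (2021), 129–153.

[8] M. Hoffmann, O. V. Lepski, Random rates in anisotropic regression. *Ann. Statist.* **30** (2002), 325–396.

[9] Yu. I. Ingster, I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York 2003.

[10] A. K. H. Kim, A. Guntuboyina, R. J. Samworth, Adaptation in log-concave density estimation. *Ann. Statist.* **46** (2018), 2279–2306.

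[11] A. K. H. Kim, R. J. Samworth, Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44** (2016), 2756–2779.

[12] S. Kubal, C. Campbell, E. Robeva, Log-concave density estimation with independent components. Preprint (2024).

[13] G. Kur, Y. Dagan, A. Rakhlin, Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315 (2019).

[14] O. V. Lepski, How to improve the accuracy of estimation. *Math. Methods Statist.* **8** (1999), 441–486.

[15] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** (2007), 307–358.

[16] J. Robins, A. van der Vaart, Adaptive nonparametric confidence sets. *Ann. Statist.* **34** (2006), 229–253.

[17] R. J. Samworth, M. Yuan, Independent component analysis via nonparametric maximum likelihood estimation. *Ann. Statist.* **40** (2012), 2973–3002.

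[18] G. Walther, A. Ali, X. Shen, S. Boyd, Confidence bands for a log-concave density. *J. Comput. Graph. Statist.* **31** (2022), 1426–1438.

[19] A. F. Yodé, Multidimensional nonparametric density estimates: minimax risk with random normalizing factor. *Afr. Diaspora J. Math.* **10**, no. 2 (2010), 27–57.
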